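\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathbb A}
\newcommand{\BB}{\mathcal B}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\II}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\TT}{\mathcal T}
\newcommand{\UU}{\mathcal U}
\newcommand{\XX}{\mathcal X}
\newcommand{\K}{\boldsymbol K}
\newcommand{\hh}{\widehat h}
\newcommand{\Hq}{\mathsf H}
\newcommand{\enorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\jump}[1]{[\![#1]\!]}
\DeclareMathOperator{\Div}{div}
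\DeclareMathOperator{\level}{level}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\work}{work}
\DeclareMathOperator{\ptime}{time}

\title{Adaptive FEM with optimal complexity\\ in logarithmic parallel time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the parallel running time of adaptive finite element methods (AFEMs) for symmetric linear diffusion problems with piecewise Lipschitz coefficients, in any dimension $d\ge2$ and for any fixed polynomial degree. We construct an AFEM in which one step of the adaptive loop, including solver, marking, and refinement, takes constant time on a synchronous parallel machine with unit cost for arithmetic and local integrals. Suppose that a damping parameter is sufficiently small and that a marking threshold decays sufficiently slowly. Then, after any prescribed number of steps, the output is instance optimal, its error is optimal with respect to the total work for every attainable algebraic rate $s$, and its error is exponentially small in the parallel time. Thus, accuracy $\varepsilon$ is reached with work $O(\varepsilon^{-1/s})$ in time $O(\log(1/\varepsilon))$. For lowest-order elements and a Poisson problem, we prove that this time cannot be improved, while the usual adaptive loop with any uniformly contractive solver in the nodal basis needs time at least of order $\log^2(1/\varepsilon)$.
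\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$ with $d\ge2$ be a bounded polyhedral Lipschitz domain, let $f\in L^2(\Omega)$, and let $\K$ be a symmetric, uniformly positive definite, and piecewise Lipschitz diffusion matrix. This work concerns the adaptive solution of
\begin{equation}\label{eq:model}
 -\Div(\K\nabla u^\star)=f\quad\text{in }\Omega,\qquad u^\star=0\quad\text{on }\partial\Omega .
\end{equation}
If suitable meshes with $N$ elements yield an error $O(N^{-s})$, then adaptive finite element methods (AFEMs) reach the accuracy $\varepsilon$ with $O(\varepsilon^{-1/s})$ operations; see~\cite{BDD04,Ste07,GHPS21,BFM25}. The current theory of this \emph{optimal complexity} requires an algebraic solver whose steps have linear cost and contract uniformly. Hilbert, Mira\c{c}i, and Praetorius~\cite{HMP26} analyze three such solvers and observe that their additive preconditioner is suited to parallel execution. This raises the question of how much \emph{time} an AFEM of optimal complexity needs if enough processors are available. Time of order $\log(1/\varepsilon)$ is needed merely to generate the mesh. The usual adaptive loop, however, passes through at least that many meshes. On each of them, it waits for three non-local operations: the solver visits all levels, the marking compares all indicators, and the refinement restores conformity.

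A logarithmic gap of this kind is familiar from uniform meshes. Full multigrid with $N$ unknowns has linear work but parallel time of order $\log^2N$, whereas the lower bound is of order $\log N$; see~\cite{CT87,Wor91}. This has motivated methods that treat all levels concurrently, such as~\cite{GvR86,BPX90}. On adaptive meshes, the solvers of~\cite{CNX12,IMPS24,HMP26} have optimal work, but each step still communicates through the whole hierarchy. The smoothed AFEM analyzed in~\cite{BLP26} calls such a solver only on a fixed fraction of the meshes, which does not change the order of the time. The strongest notion of optimality for the meshes themselves is \emph{instance optimality}, where the output is compared with every mesh that is smaller by a fixed factor. Without coarsening, it was proved for a modified maximum marking in two dimensions in~\cite{DKS16}; see also~\cite{IP21} and, for rate optimality of maximum marking up to a logarithmic factor,~\cite{Li26}. These strategies also need global information in each step.

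This work presents an AFEM that uses no global information. Each simplex of the refinement history is a processor, and one adaptive step takes constant time. We prove the following results, where the first two require a sufficiently small damping parameter and a sufficiently slowly decaying marking threshold.
\begin{itemize}
\item The algorithm is instance optimal in every dimension $d\ge2$ and for every fixed polynomial degree, although it never coarsens and never solves a Galerkin system (Theorem~\ref{thm:instance}).
\item For every attainable rate $s$, its error is bounded by a multiple of $\min\{\work^{-s},e^{-c\ptime}\}$ (Theorem~\ref{thm:complexity}). The parameters do not depend on $s$ or $f$.
\item For lowest-order elements and the Poisson problem with $f=1$, every algorithm needs time at least of order $\log(1/\varepsilon)$. The loop of~\cite{GHPS21,HMP26} needs time at least of order $\log^2(1/\varepsilon)$ for \emph{every} uniformly contractive solver acting on nodal vectors, whether linear or not (Theorem~\ref{thm:lower}).
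\end{itemize}
Hence, optimal work and optimal time are compatible, but not within the established framework of contractive solvers. We are not aware of an earlier AFEM that attains both.

The algorithm replaces each of the three non-local operations. First, the solver is a damped Jacobi iteration for the multilevel generating system of~\cite{BPX90,Gri94}, in which information travels only one level per step, in the spirit of~\cite{GvR86}. Gradient methods with small step size are known to tolerate bounded delays~\cite{BT89}. Here, the delays are unbounded, but the strengthened Cauchy--Schwarz inequality and the reduction of the estimator damp their effect geometrically. Second, we mark with a decreasing threshold, an idea that is familiar from~\cite{Rue93,CDD01}. The new ingredient is that each element \emph{accumulates} its scaled indicators over time and is bisected once the sum reaches one. This rule yields instance optimality. Third, the mesh closure is allowed to lag behind. The intermediate meshes have hanging nodes, and they satisfy a grading condition like that for hierarchical splines~\cite{BG16}. Their size is controlled by the counting argument of~\cite{BDD04}. The final mesh is conforming.

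The results are of a theoretical nature. Unlike the contraction factors in~\cite{HMP26}, our constants depend on the polynomial degree and on the global diffusion contrast. Moreover, the number of steps is an input of the algorithm; see Remark~\ref{rem:stop}.

\medskip
\textbf{Outline.}
Section~\ref{sec:setting} fixes the notation and the machine model. Section~\ref{sec:algorithm} states the method (Algorithm~\ref{alg:afem}) and bounds its work and time (Theorem~\ref{thm:cost}). Section~\ref{sec:optimal} proves instance optimality (Theorem~\ref{thm:instance}) and optimal complexity (Theorem~\ref{thm:complexity}). Section~\ref{sec:lower} contains the lower bounds (Theorem~\ref{thm:lower}).

\section{Setting}\label{sec:setting}

We fix a polynomial degree $p\ge1$ and exclude the trivial case $f=0$. Unless stated otherwise, the constants hidden in $\lesssim$, $\simeq$, and $O(\cdot)$ depend only on $\Omega$, $\K$, $p$, and the initial mesh. We write $\|\cdot\|_D$ for the norm of $L^2(D)$, omit the index for $D=\Omega$, and write $|\cdot|$ for Euclidean norms.

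\subsection{Mesh hierarchy}

Let $\TT_0$ be a conforming simplicial mesh of $\Omega$ that satisfies the matching condition of~\cite{Ste08}, and suppose that $\K|_T\in[W^{1,\infty}(T)]^{d\times d}$ for all $T\in\TT_0$. Newest vertex bisection splits a simplex $T$ into two children of equal volume through the midpoint $z(T)$ of its refinement edge. By a \emph{simplex}, we always mean a closed simplex obtained from $\TT_0$ by a number $\level(T)\ge0$ of bisections. The set of all conforming meshes made of simplices is denoted by $\T$.

The simplices of level $g$ form a conforming mesh $\widehat\TT_g$, and these meshes are uniformly shape regular~\cite[Theorems~2.1 and~4.3]{Ste08}. We define
\[
 \delta\coloneqq2^{-1/(2d)},\qquad \hh_g\coloneqq\delta^{2g},\qquad \hh(T)\coloneqq\hh_{\level(T)},\qquad h_T\coloneqq|T|^{1/d}\simeq\hh(T).
\]
We fix $C_0$ with $\diam(T)\le C_0\hh(T)$ for all simplices and set $C_1\coloneqq2C_0/(1-\delta^2)$. We often use that a ball of radius $O(\hh_g)$ meets only $O(1)$ simplices of level $g$. Two intersecting simplices of the same level are called \emph{neighbors}.

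A \emph{forest} $\FF\supseteq\TT_0$ is a finite set of simplices that contains the parent and the sibling of each $T\in\FF\setminus\TT_0$. A simplex is \emph{bisected in} $\FF$ if its children belong to $\FF$. The other members of $\FF$ are its \emph{leaves}. They form a possibly non-conforming partition $\LL(\FF)$ of $\overline\Omega$, and $\#\FF\le2\,\#\LL(\FF)$. Every $\TT\in\T$ is the set of leaves of a forest, and the union of two forests is a forest. We call $\FF$ \emph{graded} if
\begin{equation}\label{eq:graded}
 \text{every simplex with a grandchild in $\FF$ has all its neighbors in $\FF$.}
\end{equation}
For a graded forest, it follows that
\begin{equation}\label{eq:jump}
 |\level(T)-\level(T')|\le2\quad\text{for all }T,T'\in\LL(\FF)\text{ with }T\cap T'\ne\emptyset .
\end{equation}
Indeed, if $\level(T')<\level(T)-2$, then a proper descendant of the leaf $T'$ would be a neighbor of the grandparent of $T$.

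\subsection{Weak formulation and space hierarchy}

Let $a_D(v,w)\coloneqq\int_D\K\nabla v\cdot\nabla w$, $a\coloneqq a_\Omega$, $\enorm v^2\coloneqq a(v,v)$, and $F(v)\coloneqq\int_\Omega fv$. The solution $u^\star\in H^1_0(\Omega)$ of~\eqref{eq:model} satisfies $a(u^\star,v)=F(v)$ for all $v\in H^1_0(\Omega)$. For a forest $\FF$, define
\[
 \XX(\FF)\coloneqq\{v\in H^1_0(\Omega): v|_T\in\mathbb P^p(T)\text{ for all }T\in\LL(\FF)\}.
\]
We define $\XX(\TT)$ for $\TT\in\T$ in the same way and set $\widehat\XX_g\coloneqq\XX(\widehat\TT_g)$.

Let $\II_g$ be the set of pairs $\lambda=(g,z)$, where $z\in\Omega$ is a Lagrange node of $\widehat\XX_g$. Let $\varphi_\lambda\in\widehat\XX_g$ be the associated nodal basis function, scaled so that $\enorm{\varphi_\lambda}=1$. It vanishes outside the union $\Omega_\lambda$ of the simplices of level $g$ that contain $z$. For a finitely supported vector $y$ indexed by $\bigcup_g\II_g$, we write $\Phi y\coloneqq\sum_\lambda y_\lambda\varphi_\lambda$ and denote its restriction to $\II_g$ by $y^g$. Scaling shows that
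\begin{equation}\label{eq:scaling}
 \|\varphi_\lambda\|_{L^\infty(\Omega)}\lesssim\hh_g^{1-d/2}\quad\text{for }\lambda\in\II_g
 \qquad\text{and}\qquad
 \enorm{\Phi y^g}\lesssim\hh_g^{-1}\|\Phi y^g\|\simeq|y^g| .
\end{equation}
An index $\lambda=(g,z)$ is \emph{active} in $\FF$ if all simplices of level $g$ containing $z$ belong to $\FF$. In this case, $\varphi_\lambda$ belongs to $\XX(\FF)$ and vanishes on all leaves of level less than $g$. The set of active indices is denoted by $\Lambda(\FF)$.

\subsection{Error indicators}

Let $T$ be a simplex and let $v\in\bigcup_g\widehat\XX_g$ be a polynomial on $T$. The residual indicator reads
\[
 \eta(T,v)^2\coloneqq h_T^2\|f+\Div(\K\nabla v)\|_T^2+h_T\|\jump{\K\nabla v}\cdot\boldsymbol n\|_{\partial T\cap\Omega}^2 ,
\]
where $\boldsymbol n$ is the outer normal and $\jump{\cdot}$ is the inner minus the outer trace. It depends only on $T$ and $v$, and not on a mesh. The same expression with $f=0$ defines a seminorm $\sigma(T,v)$, and $|\eta(T,v)-\eta(T,w)|\le\sigma(T,v-w)$. For a set $\UU$ of simplices, let $\eta(\UU,v)^2\coloneqq\sum_{T\in\UU}\eta(T,v)^2$. We use the same convention for all other indicators.

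Since $\K\nabla v$ does not jump inside $T$, the children $T',T''$ of $T$ satisfy
\begin{equation}\label{eq:reduction}
 \eta(\{T',T''\},v)\le\delta\,\eta(T,v)\qquad\text{and}\qquad\sigma(\{T',T''\},v)\le\delta\,\sigma(T,v).
\end{equation}
Let $\FF$ be graded and $\UU\subseteq\LL(\FF)$. If $v$ is a polynomial on each leaf that intersects an element of $\UU$, then~\eqref{eq:jump} and elementwise inverse estimates give
\begin{equation}\label{eq:inverse}
 \sigma(\UU,v)\lesssim\enorm v .
\end{equation}
For any forest $\FF$, $v\in\XX(\FF)$, and $w\in H^1_0(\Omega)$, integration by parts yields
\begin{equation}\label{eq:parts}
 F(w)-a(v,w)=\sum_{T\in\LL(\FF)}\Big(\int_T\big(f+\Div(\K\nabla v)\big)w-\frac12\int_{\partial T\cap\Omega}\jump{\K\nabla v}\cdot\boldsymbol n\,w\Big).
\end{equation}

For $\TT\in\T$, let $u_\TT^\star\in\XX(\TT)$ be the Galerkin solution and $\eta^\star(\TT)\coloneqq\eta(\TT,u^\star_\TT)$. It is well known that $\enorm{u^\star-u^\star_\TT}\lesssim\eta^\star(\TT)$ and that $\eta^\star(\TT)$ is equivalent to the sum of this error and the oscillations~\cite{CKNS08}. As in~\cite{CFPP14,HMP26}, a rate $s>0$ is attainable if
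\[
 \|u^\star\|_{\A_s}\coloneqq\sup_{N\in\N_0}\,(N+1)^s\min\{\eta^\star(\TT):\TT\in\T,\ \#\TT-\#\TT_0\le N\}<\infty .
\]

\subsection{Work and parallel time}\label{sec:machine}

We use a parallel pointer machine, cf.~\cite{CD93}, with real arithmetic. Each processor has a bounded number of registers, which hold real numbers or links to processors. All processors run the same program in synchronous \emph{ticks}. In one tick, a processor may read the registers of the processors to which it holds links, perform a bounded number of operations on its own registers, create and initialize a bounded number of new processors, and halt. The registers of a halted processor remain readable. Initially, there is one processor for each element of $\TT_0$.

The \emph{time} of a computation is the number of ticks. Its \emph{work} is the number of running processors, summed over all ticks. As is customary in the complexity analysis of AFEM, we ignore quadrature: for polynomial arguments, the integrals over one simplex or one face that occur in $a$, $F$, and $\eta$ count as single operations. This is no restriction if $\K$ and $f$ are piecewise polynomials of fixed degree on $\TT_0$.

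\section{Adaptive FEM with steps of constant time}\label{sec:algorithm}

\subsection{Algorithm and corresponding main result}

At the start of step $\ell$, the algorithm holds a forest $\FF_\ell$ with leaves $\LL_\ell\coloneqq\LL(\FF_\ell)$ and a vector $x_\ell$ supported in $\Lambda(\FF_\ell)$. We set $x_\ell\coloneqq0$ for $\ell\le0$ and define
\begin{equation}\label{eq:delayed}
 v_\ell^g\coloneqq\Phi x_\ell^g,\qquad u_\ell\coloneqq\sum_{j\ge0}v_\ell^j,\qquad \widetilde u_\ell^{\,g}\coloneqq\sum_{j\ge0}v^j_{\ell-|g-j|}.
\end{equation}
The current approximation $u_\ell$ is not evaluated inside the loop. The simplices of level $g$ work with $\widetilde u_\ell^{\,g}\in\XX(\FF_\ell)$ instead, i.e., they see level $j$ with a delay of $|g-j|$ steps.

\begin{algorithm}[Pipelined AFEM]\label{alg:afem}
\textbf{Input:} Initial mesh $\TT_0$, damping parameter $\omega>0$, decay factor $0<\rho<1$, and number of steps $L\in\N_0$.

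Set $\FF_0\coloneqq\TT_0$ and $\tau_\ell\coloneqq\rho^\ell\,\eta(\TT_0,0)$. Each simplex $T$ carries a counter $\chi(T)$ with initial value zero. For $\ell=0,\dots,L-1$, carry out {\rm(i)--(iv)}:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \textbf{Relax:} For all $\lambda=(g,z)\in\Lambda(\FF_\ell)$, compute $\widetilde r_{\ell,\lambda}\coloneqq F(\varphi_\lambda)-a(\widetilde u_\ell^{\,g},\varphi_\lambda)$. Extend $\widetilde r_\ell$ by zero and set $x_{\ell+1}\coloneqq x_\ell+\omega\,\widetilde r_\ell$.
\item \textbf{Estimate:} For all $T\in\LL_\ell$, compute $\widetilde\eta_\ell(T)\coloneqq\eta(T,\widetilde u_\ell^{\,g})$ with $g=\level(T)$, and increase $\chi(T)$ by $\widetilde\eta_\ell(T)^2/\tau_\ell^2$.
\item \textbf{Mark:} Set $\MM_\ell\coloneqq\{T\in\LL_\ell:\chi(T)\ge1\}$.
\item \textbf{Refine:} Obtain $\FF_{\ell+1}$ by bisecting once each $T\in\LL_\ell$ that belongs to $\MM_\ell$ or intersects a simplex of level $\level(T)+1$ which is bisected in $\FF_\ell$.
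\end{enumerate}
Finally, let $\BB_g$ be the set of simplices of level $g$ that are bisected in $\FF_L$. Starting from $\TT_0$, bisect for $g=0,1,\dots$ the elements of
\begin{equation}\label{eq:hull}
 \BB_g^+\coloneqq\{T\in\widehat\TT_g:|z(T)-z(S)|\le C_1\hh_g\text{ for some }S\in\BB_g\}.
\end{equation}
\textbf{Output:} The resulting mesh $\TT_L$ and the polynomials $u_L|_T$ for all $T\in\TT_L$.
\end{algorithm}

We denote the work and time of the whole algorithm by $\work(L)$ and $\ptime(L)$. The following theorem holds for all parameters. It is proved in Section~\ref{sec:proofcost}.

\begin{theorem}[Work and time of Algorithm~\ref{alg:afem}]\label{thm:cost}
The output satisfies $\TT_L\in\T$, $u_L\in\XX(\TT_L)$, and
\begin{equation}\label{eq:size}
 \eta(\TT_L,u_L)\le\eta(\LL_L,u_L),\qquad \#\TT_L\lesssim\#\FF_L\lesssim1+\sum_{\ell=0}^{L-1}\#\MM_\ell .
\end{equation}
The algorithm can be realized on the machine of Section~\ref{sec:machine} with
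\begin{equation}\label{eq:cost}
 \ptime(L)\lesssim L+1\qquad\text{and}\qquad\work(L)\lesssim\sum_{\ell=0}^L\#\FF_\ell .
\end{equation}
\end{theorem}

\subsection{Auxiliary results}

Step~(iv) advances each chain of forced bisections by only one element. This suffices to keep the forests graded.

\begin{lemma}[Grading]\label{lem:grading}
All forests $\FF_\ell$ are graded.
\end{lemma}

\begin{proof}
The claim is trivial for $\FF_0$. Suppose that $\FF_\ell$ is graded, let $S$ have a grandchild in $\FF_{\ell+1}$, and let $S'$ be a neighbor of $S$. We may assume that $\level(S)\ge1$. Since step~(iv) bisects only leaves of $\FF_\ell$, the simplex $S$ is already bisected in $\FF_\ell$. Its parent thus has a grandchild in $\FF_\ell$. By~\eqref{eq:graded}, the parent $P'$ of $S'$ belongs to $\FF_\ell$. If $P'$ is a leaf, then step~(iv) bisects it, because it intersects $S$. In any case, $S'\in\FF_{\ell+1}$.
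\end{proof}

The next proof adapts the argument of~\cite{BDD04}; see also~\cite{Ste08}.

\begin{lemma}[Closure estimate]\label{lem:closure}
It holds that $\#\FF_L-\#\TT_0\lesssim\sum_{\ell=0}^{L-1}\#\MM_\ell$.
\end{lemma}

\begin{proof}
Let $\BB\coloneqq\bigcup_g\BB_g$ and $\MM\coloneqq\bigcup_{\ell<L}\MM_\ell\subseteq\BB$. Since $\#\FF_L-\#\TT_0=2\,\#\BB$, we have to show that $\#\BB\lesssim\#\MM$.

\textbf{Step 1.} Each $S\in\BB\setminus\MM$ intersects a simplex of the next level that was bisected in an earlier step. By iteration, we find for each $S\in\BB$ some $m(S)\in\MM$ that was bisected no later than $S$ and satisfies
\[
 \level(m(S))\ge\level(S),\qquad |z(S)-z(m(S))|\le2C_0\hh(S)\sum_{k\ge0}\delta^{2k}=C_1\hh(S).
\]

\textbf{Step 2.} Fix $S\in\BB$. Let $T_1\coloneqq m(S)$ and, as long as $\level(T_j)>0$, let $T_{j+1}\coloneqq m(P_j)$ with the parent $P_j$ of $T_j$. Each $T_{j+1}$ was bisected strictly before $T_j$. Hence, the $T_j$ are distinct, and the sequence ends on level zero. Moreover,
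\[
 \level(T_{j+1})\ge\level(T_j)-1\qquad\text{and}\qquad|z(T_j)-z(T_{j+1})|\lesssim\hh(T_j).
\]
Let $i$ be the first index with $\sum_{j\le i}\hh(T_j)\ge\hh(S)$. For $j<i$, we have $\level(T_j)>\level(S)$. Consequently, there is a constant $C\lesssim1$ such that $T_1,\dots,T_i$ belong to
\[
 \MM(S)\coloneqq\{T\in\MM:\level(T)\ge\level(S)\text{ and }|z(T)-z(S)|\le C\,\hh(S)\}.
\]
A given $T$ belongs to $\MM(S)$ for only $O(1)$ simplices $S$ of each level. Therefore,
\[
 \#\BB\le\sum_{S\in\BB}\sum_{T\in\MM(S)}\frac{\hh(T)}{\hh(S)}\lesssim\sum_{T\in\MM}\sum_{k\ge0}\delta^{2k}\lesssim\#\MM .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}\label{sec:proofcost}
We treat the loop in Steps~1--3 and the output in Step~4.

\textbf{Step 1 (links).} Each $T\in\FF_\ell$ is represented by a processor. It stores its geometry, the numbers $\omega,\rho,L,\ell,\tau_\ell,\chi(T)$, and links to its parent, its children, and its neighbors in $\FF_\ell$. After a refinement, it finds its neighbors among the children of its parent and of the neighbors of its parent. By Lemma~\ref{lem:grading} and~\eqref{eq:jump}, a leaf reaches all leaves that intersect it along $O(1)$ links. Finally, for a Lagrange node $z$ of $T$, the index $(\level(T),z)$ is active if and only if $T$ and its neighbors in $\FF_\ell$ cover a neighborhood of $z$.

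\textbf{Step 2 (pipelines).} For $T\in\FF_\ell$ of level $g$, define
\[
 U_k^g\coloneqq\sum_{j\le g}v^j_{k-(g-j)}\qquad\text{and}\qquad
 \mu_{\ell,T}(w)\coloneqq a_T\Big(\sum_{j>g}v^j_{\ell-(j-g)},w\Big)\quad\text{for }w\in\mathbb P^p(T).
\]
At the start of step $\ell$, the processor of $T$ stores the functional $\mu_{\ell,T}$ and the polynomials $v_k^g|_T$ and $U_k^g|_T$ for $k\in\{\ell-2,\ell-1,\ell\}$. These are $O(1)$ numbers. With $U^{-1}_k\coloneqq0$, the definitions give
\begin{equation}\label{eq:pipeline}
 U_{\ell+1}^g=v_{\ell+1}^g+U_\ell^{g-1},\qquad
 \mu_{\ell+1,T}(w)=\sum_{T'\in\FF_\ell\text{ child of }T}\big(a_{T'}(v_\ell^{g+1},w)+\mu_{\ell,T'}(w)\big).
\end{equation}
Apart from $v_{\ell+1}^g|_T$, these updates use only the old data of the parent and the children. For a new simplex $T\in\FF_{\ell+1}\setminus\FF_\ell$ of level $g$, we have $\mu_{\ell+1,T}=0$, as well as $v_k^g|_T=0$ and $U_k^g|_T=U_{k-1}^{g-1}|_T$ for all $k\le\ell+1$. Hence, the parent can initialize its registers.

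\textbf{Step 3 (one adaptive step).} For an active index $\lambda=(g,z)$, it holds that
\[
 \widetilde r_{\ell,\lambda}=\sum_{T\in\widehat\TT_g,\ z\in T}\Big(\int_Tf\varphi_\lambda-a_T(U_\ell^g,\varphi_\lambda)-\mu_{\ell,T}(\varphi_\lambda)\Big).
\]
Each simplex in this sum can thus compute $\widetilde r_{\ell,\lambda}$ from the data of its neighbors, and hence obtains $v_{\ell+1}^g|_T$. Let now $T$ be a leaf of level $g$. On a leaf $T'$ of level $g'$ that intersects $T$, we have
\[
 \widetilde u_\ell^{\,g}=U^{g'}_{\ell-(g-g')}\quad\text{if }g'\le g,\qquad
 \widetilde u_\ell^{\,g}=U_\ell^g+\sum_{j=g+1}^{g'}v^j_{\ell-(j-g)}\quad\text{if }g'>g .
\]
Since $|g-g'|\le2$, these polynomials are stored by $T'$, its parent, or its grandparent. This yields $\widetilde\eta_\ell(T)$. The decisions in~(iii) and~(iv) involve only $\chi(T)$ and the children of the neighbors of $T$. Together with~\eqref{eq:pipeline}, step $\ell$ takes a fixed number of ticks and $O(\#\FF_\ell)$ work.

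\textbf{Step 4 (output).} Suppose that $T,S\in\widehat\TT_g$ with $g\ge1$ satisfy $|z(T)-z(S)|\le C_1\hh_g$. Then, their parents $P,Q$ satisfy
\begin{equation}\label{eq:parents}
 |z(P)-z(Q)|\le C_1\hh_g+2C_0\hh_{g-1}=C_1\hh_{g-1}.
\end{equation}
Hence, the parents of the elements of $\BB_g^+$ belong to $\BB_{g-1}^+$, and $\TT_L$ is well-defined. Since $\BB_g\subseteq\BB_g^+$ and $\#\BB_g^+\lesssim\#\BB_g$, the partition $\TT_L$ refines $\LL_L$ and satisfies $\#\TT_L\lesssim\#\FF_L$. With~\eqref{eq:reduction} and Lemma~\ref{lem:closure}, this proves~\eqref{eq:size}.

Let $E$ be the refinement edge of $T\in\BB_g^+$. Since $\widehat\TT_{g+1}$ is conforming, every simplex of level $g$ that contains $E$ has $E$ as its refinement edge and therefore belongs to $\BB_g^+$. All elements around $E$ are thus bisected simultaneously at the same point, which preserves conformity. By induction on $g$, we obtain $\TT_L\in\T$.

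To compute the output, the processors of $\FF_L$ halt, and those of $\TT_0$ start a new tree of processors. The new processor for a simplex $T$ of level $g$ determines the bounded list of those $S\in\BB_g$ that satisfy the inequality in~\eqref{eq:hull}. By~\eqref{eq:parents}, they are children of members of the list of its parent. It also adds $v_L^g|_T$, which vanishes if $T\notin\FF_L$, to the polynomial $\sum_{j<g}v_L^j$ received from its parent. It creates two children if its list is non-empty, and then it halts. Since $\BB_g=\emptyset$ for $g\ge L$, this takes time $O(L+1)$ and work $O(\#\FF_L)$. This proves~\eqref{eq:cost}. \qed

\section{Instance optimality and optimal complexity}\label{sec:optimal}

\subsection{Main results}

We measure the output of Algorithm~\ref{alg:afem} by the quasi-error
\[
 \Hq_L\coloneqq\enorm{u^\star-u_L}+\eta(\TT_L,u_L).
\]
The first theorem states that the output minimizes, up to a constant, the squared error plus a penalty of $\tau_L^2$ per element. Both theorems are proved in Section~\ref{sec:proofmain}.

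\begin{theorem}[Instance optimality]\label{thm:instance}
There exist $0<\omega^\star,\kappa<1$, depending only on $\Omega$, $\TT_0$, $\K$, and $p$, with the following property. If
\begin{equation}\label{eq:parameters}
 0<\omega\le\omega^\star\qquad\text{and}\qquad1-\kappa\omega\le\rho<1,
\end{equation}
then Algorithm~\ref{alg:afem} guarantees that
\begin{equation}\label{eq:oracle}
 \Hq_L^2+\tau_L^2\big(\#\TT_L+\#\FF_L\big)\le C_{\rm inst}\big(\eta^\star(\TT)^2+\tau_L^2\,\#\TT\big)
 \quad\text{for all }L\in\N_0\text{ and }\TT\in\T .
\end{equation}
In particular,
\begin{equation}\label{eq:instance}
 \Hq_L\le C_{\rm inst}^{1/2}\,\eta^\star(\TT)\quad\text{for all }\TT\in\T\text{ with }C_{\rm inst}\,\#\TT\le\#\TT_L .
\end{equation}
The constant $C_{\rm inst}$ depends only on $\Omega$, $\TT_0$, $\K$, $p$, $\omega$, and $\rho$.
\end{theorem}

\begin{theorem}[Optimal complexity in logarithmic time]\label{thm:complexity}
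Suppose~\eqref{eq:parameters}. Let $s>0$ and let $M<\infty$ satisfy $M\ge\max\{\|u^\star\|_{\A_s},\tau_0\}$. Then,
\begin{equation}\label{eq:main}
 \Hq_L\le C_{\rm opt}\,M\,\min\big\{\work(L)^{-s},\ e^{-c_{\rm opt}\ptime(L)}\big\}\quad\text{for all }L\in\N_0 .
\end{equation}
If $0<\varepsilon\le M$ and $L$ is the first index with $\tau_L\le M(\varepsilon/M)^{1+1/(2s)}$, then
\begin{equation}\label{eq:tolerance}
 \Hq_L\le C_{\rm opt}\,\varepsilon,\qquad\work(L)\le C_{\rm opt}(M/\varepsilon)^{1/s},\qquad\ptime(L)\le C_{\rm opt}\big(1+\log(M/\varepsilon)\big).
\end{equation}
The constants $C_{\rm opt},c_{\rm opt}>0$ depend only on $\Omega$, $\TT_0$, $\K$, $p$, $\omega$, $\rho$, and $s$.
\end{theorem}

The first bound in~\eqref{eq:main} is optimal complexity in the sense of~\cite{GHPS21,HMP26}, where $\tau_0\simeq\|f\|$ plays the role of the initial quasi-error. Condition~\eqref{eq:parameters} replaces the smallness of the marking and stopping parameters in these works. The second bound says that a fixed number of ticks gains one digit in the error bound, however large the mesh has become. It applies to every $f\in L^2(\Omega)$. Indeed, uniform refinement satisfies the D\"orfler criterion, so that $\eta^\star(\widehat\TT_g)$ decays geometrically in $g$~\cite[Theorem~4.1]{CFPP14} and some rate $s>0$ is always attainable.

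\begin{remark}[Choice of $L$]\label{rem:stop}
The steps of Algorithm~\ref{alg:afem} do not depend on $s$, $M$, or $L$, and~\eqref{eq:oracle}--\eqref{eq:main} hold for every $L$. The particular choice in~\eqref{eq:tolerance} requires knowledge of $s$ and $M$. Stopping by an a~posteriori test requires a global sum, and we do not claim~\eqref{eq:tolerance} for such a variant.
\end{remark}

\subsection{Auxiliary results}

The first two lemmas are variants of classical multilevel estimates; see~\cite{DK92,BY93}. We include the proofs, since we need them for non-conforming forests.

\begin{lemma}[Strengthened Cauchy--Schwarz inequality]\label{lem:scs}
It holds that
\begin{equation}\label{eq:decay}
 \sigma(\widehat\TT_g,v)\lesssim\delta^{g-j}\enorm v\quad\text{for all }v\in\widehat\XX_j\text{ and }g\ge j .
\end{equation}
For all finitely supported vectors $x,y$ and all $j,g\ge0$, it follows that
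\begin{equation}\label{eq:scs}
 |a(\Phi x^j,\Phi y^g)|\lesssim\delta^{|g-j|}\,|x^j|\,|y^g|\qquad\text{and}\qquad\enorm{\Phi y}\lesssim|y| .
\end{equation}
\end{lemma}

\begin{proof}
Estimate~\eqref{eq:decay} follows from~\eqref{eq:inverse} for $g=j$ and then from~\eqref{eq:reduction}. Let $j\le g$, $v\in\widehat\XX_j$, and $w\in\widehat\XX_g$. The identity~\eqref{eq:parts} on $\widehat\TT_g$ with $f=0$ and the inverse trace inequality show that $|a(v,w)|\lesssim\sigma(\widehat\TT_g,v)\,\hh_g^{-1}\|w\|$. With~\eqref{eq:decay} and~\eqref{eq:scaling}, this gives the first estimate in~\eqref{eq:scs}. Summation over $j$ and $g$ gives the second.
\end{proof}

\begin{lemma}[Stable decomposition]\label{lem:stable}
Let $\FF$ be any forest and $v\in\XX(\FF)$. Then, $v=\Phi y$ for a vector $y$ that is supported in $\Lambda(\FF)$ and satisfies $|y|\lesssim\enorm v$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (construction).} For each $(g,z)\in\II_g$, choose $T_z\in\widehat\TT_g$ with $z\in T_z$. Whenever possible, choose $T_z$ so that it is not bisected in $\FF$. Define $Q_gv\in\widehat\XX_g$ by $(Q_gv)(z)\coloneqq(\Pi_{T_z}v)(z)$, where $\Pi_T$ is the $L^2(T)$-projection onto $\mathbb P^p(T)$.

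If $T\in\widehat\TT_g$ is not bisected in $\FF$, then $v$ is a polynomial on $T$ and on all $T_z$ with $z\in T$. Hence, $Q_gv=v$ on $T$. With $Q_{-1}\coloneqq0$, it follows that $(Q_g-Q_{g-1})v\in\widehat\XX_g$ vanishes on each $T\in\widehat\TT_g\setminus\FF$, since neither $T$ nor its parent is bisected in $\FF$. Therefore, $(Q_g-Q_{g-1})v=\Phi y^g$ with $y^g$ supported in $\Lambda(\FF)$. Since $Q_gv=v$ for large $g$, we have $v=\Phi y$.

\textbf{Step 2 (stability).} Extend $v$ by zero to $\R^d$, and let $w_g$ be its truncation to the frequencies $|\xi|\le1/\hh_g$. The operator $Q_g$ is locally $L^2$-stable and reproduces affine functions on simplices that do not meet $\partial\Omega$. With the strip $\Gamma_g\coloneqq\{x\in\Omega:\dist(x,\partial\Omega)\le2C_0\hh_g\}$, the Bramble--Hilbert lemma gives
\[
 \|v-Q_gv\|\lesssim\|v-w_g\|_{\R^d}+\hh_g^2\|D^2w_g\|_{\R^d}+\|v\|_{\Gamma_g}.
\]
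By the Plancherel theorem, summation of geometric series, and the Hardy inequality,
\[
 \sum_{g\ge0}\hh_g^{-2}\|v-Q_gv\|^2\lesssim\|\nabla v\|^2+\|v/\dist(\cdot,\partial\Omega)\|^2\lesssim\enorm v^2 .
\]
Together with $\|Q_0v\|\lesssim\enorm v$ and~\eqref{eq:scaling}, this proves $|y|\lesssim\enorm v$.
\end{proof}

The next lemma takes the place of discrete reliability. It is essential that the set $\NN$ depends only on the comparison mesh.

\begin{lemma}[Comparison with a given mesh]\label{lem:compare}
For each $\TT\in\T$, there is a set $\NN$ of simplices with $\#\NN\lesssim\#\TT$ and the following property. Let $\FF$ be a graded forest with leaves $\LL$, let $v\in\XX(\FF)$, and let $r_\lambda\coloneqq F(\varphi_\lambda)-a(v,\varphi_\lambda)$. Then,
\begin{equation}\label{eq:compare}
 \enorm{u^\star-v}^2+\eta(\LL,v)^2\lesssim\sum_{\lambda\in\Lambda(\FF)}r_\lambda^2+\eta(\LL\cap\NN,v)^2+\eta^\star(\TT)^2 .
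\end{equation}
\end{lemma}

\begin{proof}
Let $\GG$ be the forest with leaves $\TT$. Let $\NN$ consist of all simplices $T$ for which some $T'\in\GG$ satisfies
\[
 |\level(T)-\level(T')|\le2\qquad\text{and}\qquad\dist(T,T')\le C_0\hh(T').
\]
Then, $\#\NN\lesssim\#\GG\le2\,\#\TT$. The rest of the proof has three steps.

\textbf{Step 1 (inactive indices).} Let $\lambda=(g,z)\in\Lambda(\FF\cup\GG)\setminus\Lambda(\FF)$. There is a simplex $S\in\GG\setminus\FF$ of level $g$ with $z\in S$. It is a proper descendant of a leaf $T'\in\LL$, so that $T'\in\GG$, $z\in T'$, and $\level(T')<g$. Since $S\notin\FF$, it follows from~\eqref{eq:graded} that no simplex of level $g$ containing $z$ has a grandchild in $\FF$.

Let $\LL_\lambda$ be the set of leaves that overlap $\Omega_\lambda$ in positive measure. By the last observation, $\#\LL_\lambda\lesssim1$, and each $T\in\LL_\lambda$ has level at most $g+1$. If $\level(T)\le g$, then $z\in T$. If $\level(T)=g+1$, then $z$ belongs to $T$ or to its sibling, which is also a leaf. In both cases, $\dist(T,T')\le C_0\hh_g$, and~\eqref{eq:jump} shows that $T\in\NN$. Moreover,~\eqref{eq:parts} and~\eqref{eq:scaling} give
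\[
 r_\lambda^2\lesssim\sum_{T\in\LL_\lambda}\Big(\hh_g^2\,\|f+\Div(\K\nabla v)\|_{T\cap\Omega_\lambda}^2+\hh_g\,\|\jump{\K\nabla v}\cdot\boldsymbol n\|_{\partial T\cap\Omega\cap\Omega_\lambda}^2\Big).
\]
The sets $\Omega_\lambda$ of one level have bounded overlap, and a leaf $T$ occurs only for $g\ge\level(T)-1$. Summing geometric series in $g$, we obtain
\begin{equation}\label{eq:inactive}
 \sum_{\lambda\in\Lambda(\FF\cup\GG)\setminus\Lambda(\FF)}r_\lambda^2\lesssim\eta(\LL\cap\NN,v)^2 .
\end{equation}

\textbf{Step 2 (error).} Let $w\coloneqq u_\TT^\star-v\in\XX(\FF\cup\GG)$. Lemma~\ref{lem:stable} yields $w=\Phi y$ with $y$ supported in $\Lambda(\FF\cup\GG)$ and $|y|\lesssim\enorm w$. Hence,
\[
 \enorm w^2=a(u_\TT^\star-u^\star,w)+\sum_\lambda y_\lambda r_\lambda
 \lesssim\Big[\eta^\star(\TT)+\Big(\sum_{\lambda\in\Lambda(\FF\cup\GG)}r_\lambda^2\Big)^{1/2}\Big]\enorm w .
\]
By~\eqref{eq:inactive}, the right-hand side of~\eqref{eq:compare} controls $\enorm w^2$ and thus also $\enorm{u^\star-v}^2$.

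\textbf{Step 3 (estimator).} Let $T\in\LL\setminus\NN$. By~\eqref{eq:jump} and the definition of $\NN$, no leaf of $\FF$ that intersects $T$ belongs to $\GG$. Each of these leaves, including $T$, thus lies inside an element of $\TT$, so that $u_\TT^\star$ and $w$ are polynomials on it. With~\eqref{eq:reduction} and~\eqref{eq:inverse}, we get
\[
 \eta(\LL\setminus\NN,v)\le\eta(\LL\setminus\NN,u_\TT^\star)+\sigma(\LL\setminus\NN,w)\lesssim\eta^\star(\TT)+\enorm w .
\]
In view of Step~2, this proves~\eqref{eq:compare}.
\end{proof}

It remains to control the delays. Let $r_\ell$ be the vector of the true residuals $F(\varphi_\lambda)-a(u_\ell,\varphi_\lambda)$ for $\lambda\in\Lambda(\FF_\ell)$, extended by zero. Define
\begin{equation}\label{eq:memory}
 R_\ell\coloneqq|\widetilde r_\ell|\quad\text{and}\quad D_\ell^2\coloneqq\sum_{i=1}^\ell\delta^iR_{\ell-i}^2,
 \quad\text{so that}\quad D_0=0\quad\text{and}\quad D_{\ell+1}^2=\delta\,(R_\ell^2+D_\ell^2).
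\end{equation}

\begin{lemma}[Effect of the delays]\label{lem:delay}
In each step $\ell$, it holds that
\[
 |r_\ell-\widetilde r_\ell|^2+\sum_{T\in\LL_\ell}|\eta(T,u_\ell)-\widetilde\eta_\ell(T)|^2\lesssim\omega^2D_\ell^2 .
\]
\end{lemma}

\begin{proof}
On $\XX(\FF_\ell)$, define the seminorms
\[
 [w]_g^2\coloneqq\sum_{\lambda\in\II_g}a(w,\varphi_\lambda)^2+\sigma(\LL_\ell\cap\widehat\TT_g,w)^2 .
\]
The left-hand side of the claim is at most $\sum_g[u_\ell-\widetilde u_\ell^{\,g}]_g^2$. If $y$ is supported in $\Lambda(\FF_\ell)$, then
\begin{equation}\label{eq:seminorm}
 [\Phi y^j]_g\lesssim\delta^{|g-j|}\,|y^j|\quad\text{for all }j,g\ge0 .
\end{equation}
For the first part of the seminorm, this is~\eqref{eq:scs}. For the second part, it follows from~\eqref{eq:decay} if $j\le g$ and from~\eqref{eq:inverse} if $g<j\le g+2$. If $j>g+2$, then the second part is zero by~\eqref{eq:jump}, because $\Phi y^j$ vanishes on all leaves of level less than $j$.

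By~\eqref{eq:delayed} and step~(i) of Algorithm~\ref{alg:afem},
\[
 u_\ell-\widetilde u_\ell^{\,g}=\omega\sum_{i=1}^\ell\ \sum_{j:\,|g-j|\ge i}\Phi\widetilde r_{\ell-i}^{\,j}.
\]
We apply~\eqref{eq:seminorm} and, for fixed $i$, the Young inequality for convolutions with $\sum_{|k|\ge i}\delta^{|k|}\lesssim\delta^i$. With the Cauchy--Schwarz inequality, this yields
\[
 \Big(\sum_g[u_\ell-\widetilde u_\ell^{\,g}]_g^2\Big)^{1/2}\lesssim\omega\sum_{i=1}^\ell\delta^iR_{\ell-i}\lesssim\omega D_\ell .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:instance} and~\ref{thm:complexity}}\label{sec:proofmain}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Let $\omega\le1$. Fix $\TT\in\T$ and the associated set $\NN$ from Lemma~\ref{lem:compare}. We abbreviate $e_\ell\coloneqq\enorm{u^\star-u_\ell}$ and $\eta_\ell\coloneqq\eta(\LL_\ell,u_\ell)$. For $\ell<L$, let
\[
 Z_\ell\coloneqq R_\ell^2+D_\ell^2+\widetilde\eta_\ell(\MM_\ell)^2
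 \qquad\text{and}\qquad
 B_\ell\coloneqq\widetilde\eta_\ell\big((\LL_\ell\cap\NN)\setminus\MM_\ell\big)^2+\eta^\star(\TT)^2 .
\]
The proof has four steps.

\textbf{Step 1 (estimates for one step).} Let $c\coloneqq(1-\delta)/4$. We claim that there is a constant $1\le C\lesssim1$ such that
\begin{align}
 e_{\ell+1}^2&\le e_\ell^2-2\omega R_\ell^2+C\omega^2(R_\ell^2+D_\ell^2),\label{eq:s1}\\
 \eta_{\ell+1}^2&\le\eta_\ell^2-c\,\widetilde\eta_\ell(\MM_\ell)^2+C\omega R_\ell\,\eta_\ell+C\omega^2(R_\ell^2+D_\ell^2),\label{eq:s2}\\
 e_\ell^2+\eta_\ell^2&\le C\,(Z_\ell+B_\ell).\label{eq:s3}
\end{align}
By~\eqref{eq:scs}, the update $u_{\ell+1}-u_\ell=\omega\Phi\widetilde r_\ell$ satisfies $\enorm{u_{\ell+1}-u_\ell}\lesssim\omega R_\ell$. Hence,~\eqref{eq:s1} follows from Lemma~\ref{lem:delay} and
\[
 e_{\ell+1}^2=e_\ell^2-2\omega R_\ell^2-2\omega\,(r_\ell-\widetilde r_\ell)\cdot\widetilde r_\ell+\enorm{u_{\ell+1}-u_\ell}^2 .
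\]
Since all marked leaves are bisected,~\eqref{eq:reduction} gives $\eta(\LL_{\ell+1},u_\ell)^2\le\eta_\ell^2-(1-\delta^2)\,\eta(\MM_\ell,u_\ell)^2$. Lemma~\ref{lem:delay} shows that $\eta(\MM_\ell,u_\ell)^2\ge\widetilde\eta_\ell(\MM_\ell)^2/2-O(\omega^2D_\ell^2)$. Since $\FF_{\ell+1}$ is graded,~\eqref{eq:inverse} shows that $\eta_{\ell+1}\le\eta(\LL_{\ell+1},u_\ell)+O(\omega R_\ell)$. These three estimates and $c\le(1-\delta^2)/2$ imply~\eqref{eq:s2}. Finally,~\eqref{eq:s3} follows from Lemma~\ref{lem:compare} with $v=u_\ell$ and Lemma~\ref{lem:delay}.

\textbf{Step 2 (perturbed contraction).} Define
\[
 \gamma\coloneqq(c/C^3)^{1/2},\qquad\omega^\star\coloneqq\min\{\gamma,\,c/(2C)\},\qquad\kappa\coloneqq c/(16C),
\]
suppose~\eqref{eq:parameters}, and consider
\[
 \Delta_\ell\coloneqq e_\ell^2+\gamma\,\eta_\ell^2+\frac\omega2D_\ell^2 .
\]
By~\eqref{eq:memory}, the Young inequality, and~\eqref{eq:s3}, we have
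\[
 \frac\omega2\big(D_{\ell+1}^2-D_\ell^2\big)\le\frac\omega2R_\ell^2-2c\omega D_\ell^2
 \qquad\text{and}\qquad
 \gamma C\omega R_\ell\,\eta_\ell\le\frac\omega2R_\ell^2+\frac{c\omega}2(Z_\ell+B_\ell).
\]
We combine this with~\eqref{eq:s1}--\eqref{eq:s2} and use $\omega\le\gamma\le1$, $2C\omega\le c$, and $c\le1/2$ to obtain
\begin{align*}
 \Delta_{\ell+1}-\Delta_\ell
 &\le-\omega R_\ell^2-2c\omega D_\ell^2+c\omega(R_\ell^2+D_\ell^2)-c\omega\,\widetilde\eta_\ell(\MM_\ell)^2+\frac{c\omega}2(Z_\ell+B_\ell)\\
 &\le-\frac{c\omega}2(Z_\ell+B_\ell)+c\omega B_\ell .
\end{align*}
Since~\eqref{eq:s3} implies $\Delta_\ell\le2C(Z_\ell+B_\ell)$, it follows that $\Delta_{\ell+1}\le(1-4\kappa\omega)\Delta_\ell+\omega B_\ell$. By~\eqref{eq:parameters}, we have $\rho^2\ge1-2\kappa\omega\ge1/2$. Division by $\tau_{\ell+1}^2=\rho^2\tau_\ell^2$ therefore gives
\[
 \frac{\Delta_{\ell+1}}{\tau_{\ell+1}^2}\le(1-2\kappa\omega)\frac{\Delta_\ell}{\tau_\ell^2}+2\omega\frac{B_\ell}{\tau_\ell^2}.
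\]
From here on, hidden constants may also depend on $\omega$ and $\rho$. Note that $\Delta_0\lesssim\|f\|^2\simeq\tau_0^2$. Summation over $\ell$ thus yields
\begin{equation}\label{eq:sum}
 \sum_{\ell=0}^L\frac{\Delta_\ell}{\tau_\ell^2}\lesssim1+\sum_{\ell=0}^{L-1}\frac{B_\ell}{\tau_\ell^2}.
\end{equation}

\textbf{Step 3 (counters).} The marking rule links both sides of~\eqref{eq:sum} to numbers of elements. As long as a leaf $T$ is not marked, its counter stays below one. Hence, every simplex $T$ satisfies
\[
 \sum_{\ell<L:\ T\in\LL_\ell\setminus\MM_\ell}\frac{\widetilde\eta_\ell(T)^2}{\tau_\ell^2}<1 .
\]
Summation over $T\in\NN$ and the geometric series show that
\begin{equation}\label{eq:upper}
 \sum_{\ell=0}^{L-1}\frac{B_\ell}{\tau_\ell^2}\le\#\NN+\frac{\eta^\star(\TT)^2}{(1-\rho^2)\,\tau_L^2}\lesssim\#\TT+\frac{\eta^\star(\TT)^2}{\tau_L^2}.
\end{equation}
On the other hand, a simplex is marked at most once, and its counter is then at least one. Lemma~\ref{lem:delay} gives $\widetilde\eta_\ell(\LL_\ell)^2\lesssim\eta_\ell^2+\omega^2D_\ell^2\lesssim\Delta_\ell$. Therefore,
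\begin{equation}\label{eq:lowercount}
 \sum_{\ell=0}^{L-1}\#\MM_\ell\le\sum_{\ell=0}^{L-1}\frac{\widetilde\eta_\ell(\LL_\ell)^2}{\tau_\ell^2}\lesssim\sum_{\ell=0}^{L-1}\frac{\Delta_\ell}{\tau_\ell^2}.
\end{equation}

\textbf{Step 4 (conclusion).} By~\eqref{eq:size}, we have $\Hq_L^2\lesssim\Delta_L$. Combining~\eqref{eq:size} with~\eqref{eq:sum}--\eqref{eq:lowercount} and $\#\TT\ge1$, we arrive at
\[
 \frac{\Hq_L^2}{\tau_L^2}+\#\TT_L+\#\FF_L\lesssim1+\sum_{\ell=0}^L\frac{\Delta_\ell}{\tau_\ell^2}\lesssim\#\TT+\frac{\eta^\star(\TT)^2}{\tau_L^2}.
\]
This is~\eqref{eq:oracle}. If $C_{\rm inst}\,\#\TT\le\#\TT_L$, then the term $C_{\rm inst}\tau_L^2\,\#\TT$ in~\eqref{eq:oracle} is absorbed by the left-hand side, which proves~\eqref{eq:instance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Hidden constants may now depend on $\omega$, $\rho$, and $s$. Let $n_\ell\coloneqq(M/\tau_\ell)^{2/(2s+1)}\ge1$, so that $\tau_\ell^2n_\ell=M^2n_\ell^{-2s}$. The definition of $\|u^\star\|_{\A_s}$ with $N=\lfloor n_\ell\rfloor$ provides $\TT\in\T$ with $\#\TT\lesssim n_\ell$ and $\eta^\star(\TT)\le Mn_\ell^{-s}$. The forest $\FF_\ell$ does not depend on the total number of steps. Hence,~\eqref{eq:oracle} with $L=\ell$ gives
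\[
 \#\FF_\ell\lesssim n_\ell\qquad\text{and}\qquad\Hq_\ell\lesssim Mn_\ell^{-s}\qquad\text{for all }\ell\in\N_0 .
\]
The numbers $n_\ell=n_0\,\rho^{-2\ell/(2s+1)}$ grow geometrically. Thus,~\eqref{eq:cost} yields $\work(L)\lesssim n_L$ and $\ptime(L)\lesssim1+\log n_L$, which proves~\eqref{eq:main}.

For the index $L$ in~\eqref{eq:tolerance}, we have $n_L\ge(M/\varepsilon)^{1/s}$ and hence $\Hq_L\lesssim\varepsilon$. If $L\ge1$, then its minimality gives $n_L\lesssim(M/\varepsilon)^{1/s}$. If $L=0$, then work and time are $O(1)$. This proves~\eqref{eq:tolerance}.
\end{proof}

\section{Lower bounds for the parallel time}\label{sec:lower}

\subsection{Contractive solvers and corresponding main result}

In this section, let $p=1$ and $\K=\boldsymbol I$. For $\TT\in\T$, let $h_{\max}(\TT)\coloneqq\max_{T\in\TT}h_T$, let $\boldsymbol A$ be the Galerkin matrix for the hat functions of $\XX(\TT)$, and let $|\cdot|_{\boldsymbol A}$ be the induced norm. A \emph{$q$-contractive step} is any map $\Psi$ on pairs of nodal vectors with
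\begin{equation}\label{eq:contractive}
 |\boldsymbol A^{-1}b-\Psi(b,x)|_{\boldsymbol A}\le q\,|\boldsymbol A^{-1}b-x|_{\boldsymbol A}\quad\text{for all }b,x .
\end{equation}
This includes the first iteration of each of the uniformly contractive solvers in~\cite{HMP26}, also the non-linear ones. We say that the step \emph{takes $t$ ticks} if the machine of Section~\ref{sec:machine} evaluates it in $t$ ticks for all $b$ and $x$, where the entries of input and output occupy fixed registers. For this purpose, the machine may start with arbitrarily many processors and with arbitrary links and data that do not depend on $b$ and $x$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $0<q<1$. There are constants $c,C,\varepsilon_0>0$ such that the following statements hold for all $0<\varepsilon\le\varepsilon_0$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Let $f=1$. Every algorithm on the machine of Section~\ref{sec:machine} that stores, element by element, a mesh $\TT\in\T$ and some $v\in\XX(\TT)$ with $\enorm{u^\star-v}\le\varepsilon$ needs time at least $c\log(1/\varepsilon)$.
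\item On every $\TT\in\T$, every $q$-contractive step takes at least $c\log(1/h_{\max}(\TT))-C$ ticks.
\item Let $f=1$. Consider an algorithm that generates nested meshes in $\T$, starting from $\TT_0$, where one refinement raises the level of any element by at most a fixed number. Suppose that it executes, one after another, at least one $q$-contractive step on each mesh. Then, it needs time at least $c\log^2(1/\varepsilon)$ to reach the energy error $\varepsilon$.
\end{enumerate}
The constants depend only on $\Omega$, $\TT_0$, $q$, the bounds in the machine model, and the fixed number in~{\rm(iii)}.
\end{theorem}

One call of newest vertex bisection with conforming closure splits each element into boundedly many simplices~\cite{GSS14}. Hence, part~(iii) applies to the adaptive algorithm of~\cite{GHPS21,HMP26} for all parameters, even if marking and refinement take no time. For the same problem, Algorithm~\ref{alg:afem} attains the bound of part~(i) up to a constant.

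\subsection{Proof of Theorem~\ref{thm:lower}}

The proof has four steps.

\textbf{Step 1 (proof of~(i)).} Let $f=1$ and $v\in\XX(\TT)$. Let $w\coloneqq\sum_{T\in\TT}h_T^2\beta_T$ with the element bubble functions $\beta_T$. Then, $a(v,w)=0$ and $F(w)\simeq\sum_Th_T^{d+2}\simeq\enorm w^2$. Hence, $\enorm{u^\star-v}^2\gtrsim\sum_Th_T^{d+2}\gtrsim(\#\TT)^{-2/d}$, where the last step is the Jensen inequality. An error of at most $\varepsilon$ thus requires
\begin{equation}\label{eq:necessary}
 \#\TT\gtrsim\varepsilon^{-d}\qquad\text{and}\qquad h_{\max}(\TT)\lesssim\varepsilon^{2/(d+2)} .
\end{equation}
The number of processors grows at most by a fixed factor per tick. This proves~(i).

\textbf{Step 2 (a test load).} For~(ii), we may assume that $h_{\max}(\TT)$ is small. Since $\sum_g\hh_g^{1/8}\lesssim1$, there is a level $g$ such that the union $G$ of the elements of $\TT\cap\widehat\TT_g$ satisfies $|G|\gtrsim h^{1/8}$, where $h\coloneqq\hh_g\lesssim h_{\max}(\TT)$. Let $b$ be the load vector of the characteristic function of $G$. It is supported in the set $V$ of those vertices of $\TT\cap\widehat\TT_g$ that lie in $\Omega$, and $0\le b_z\lesssim h^d$.

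Let $v_0\in\XX(\TT)$ be the nodal interpolant of $\dist(\cdot,\partial\Omega)$. Then, $\enorm{v_0}\lesssim1$ and $v_0\ge\dist(\cdot,\partial\Omega)-C_0h$ on $G$. A boundary strip of width $r$ has measure $O(r)$, so that $\int_G\dist(\cdot,\partial\Omega)\gtrsim|G|^2$. For small $h$, it follows that
\[
 |\boldsymbol A^{-1}b|_{\boldsymbol A}\gtrsim\int_Gv_0\gtrsim|G|^2\gtrsim h^{1/4}.
\]
Let $y\coloneqq\Psi(b,0)$. Squaring~\eqref{eq:contractive} shows that $2\,b\cdot y\ge(1-q^2)|\boldsymbol A^{-1}b|_{\boldsymbol A}^2$. Since $\sum_zb_z\le|\Omega|$, there is a vertex $z\in V$ with
\begin{equation}\label{eq:large}
 y_z\gtrsim(1-q^2)\,h^{1/2}.
\end{equation}

\textbf{Step 3 (proof of~(ii)).} Suppose that the step takes $t$ ticks. In the run with input $(b,0)$, the state of a processor after a tick is determined by the previous states of a bounded number of processors. Tracing back from the register of $y_z$, we find a set of $k\le C_2^{t+1}$ entries of $b$ such that changing the other entries does not change $y_z$. Here, $C_2>1$ depends only on the machine. Let $b'$ arise from $b$ by setting the other entries to zero, so that $y_z=\Psi(b',0)_z$.

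An inverse estimate and the embedding $H^1_0(\Omega)\subset L^{2d/(d-1)}(\Omega)$ give
\[
 |v(z')|\lesssim h^{(1-d)/2}\enorm v\quad\text{for all }v\in\XX(\TT)\text{ and }z'\in V .
\]
By duality, $|\boldsymbol A^{-1}b'|_{\boldsymbol A}\lesssim k\,h^d\,h^{(1-d)/2}$. Moreover,~\eqref{eq:contractive} implies $|\Psi(b',0)|_{\boldsymbol A}\le2\,|\boldsymbol A^{-1}b'|_{\boldsymbol A}$. Applying the pointwise estimate once more, we obtain $|y_z|\lesssim k\,h$. With~\eqref{eq:large}, this yields $C_2^{t+1}\gtrsim(1-q^2)\,h^{-1/2}$ and proves~(ii).

\textbf{Step 4 (proof of~(iii)).} The quantity $\log(1/h_{\max})$ increases by at most a constant per refinement. By~\eqref{eq:necessary}, its final value $\Theta$ satisfies $\Theta\gtrsim\log(1/\varepsilon)$. For small $\varepsilon$, it is therefore at least $\Theta/2$ on a number of meshes that is bounded below by a multiple of $\Theta$. By~(ii), the solver step on each of these meshes takes at least a multiple of $\Theta$ ticks. This proves~(iii). \qed

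\end{document}
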